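\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{\Large\textbf{Varentropy Estimation in High Dimensions: Minimax Rates for Well-Conditioned Log-Concave Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the minimax rates for estimating the varentropy and the entropy of a density on $\R^d$ whose negative logarithm has, after an unknown affine change of variables, a Hessian between $I$ and $\kappa I$, for fixed $\kappa>1$. For sample sizes $d^{C_0}\le N\le e^{c_0d}$ the rates are $d/m^{3/2}$ and $d/m^{2}$, where $m=\log N/\log(d/\log N)$ and the constants depend only on $\kappa$. On this class, in high dimension, a small error $\varepsilon d$ therefore requires $d^{\Theta(\varepsilon^{-2/3})}$ observations for the varentropy and $d^{\Theta(\varepsilon^{-1/2})}$ for the entropy. The optimal varentropy estimate is affine invariant and is found by solving one linear system.
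\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with density $f$. Its information content is $h(X)=-\log f(X)$, and its entropy and varentropy are
\[
H=H(f)=\E\,h(X),\qquad V=V(f)=\Var\,h(X).
\]
The varentropy does not change under invertible affine maps, and it equals $d/2$ for every normal vector. Song (2001) proposed it as a measure of shape. For log-concave $f$, Bobkov and Madiman (2011) showed that $V=O(d)$. The sharp bound is $V\le d$; see Fradelizi, Madiman and Wang (2016).

Leonenko, Sun and Taufer (2024) studied a nearest neighbor (NN) estimate of $V$ from an i.i.d.\ sample $X_1,\dots,X_N$, and suggested the varentropy as a basis for testing normality. Their results concern consistency in a fixed dimension. Efficient NN estimates of entropy and related functionals were developed by Berrett, Samworth and Yuan (2019) and Berrett and Samworth (2023). Minimax rates for the entropy over Lipschitz balls were obtained by Han, Jiao, Weissman and Wu (2020). These works also keep $d$ fixed. In high dimensions, Eldan (2011) proved that polynomially many uniform points do not determine the volume of a convex body up to a constant factor, which is a lower bound for entropy estimation.

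We ask how many observations determine the varentropy when $d$ is large. We answer this for well-conditioned log-concave densities, with matching bounds from polynomial up to exponential sample sizes. Three conclusions follow for this class.
\begin{itemize}
\item Any fixed accuracy for $V/d$ is reached with polynomially many observations, in polynomial time. The NN estimate is inconsistent at these sample sizes, even for the normal law.
\item The degree of the polynomial is of order $\varepsilon^{-2/3}$ for accuracy $\varepsilon$. The obstruction is already present at the normal law.
\item The varentropy is strictly harder to estimate than the entropy. A bounded additive error requires $\exp\{\Theta(d^{2/3}\log d)\}$ observations for $V$, and $\exp\{\Theta(d^{1/2}\log d)\}$ for $H$.
\end{itemize}
The lower bounds hold a fortiori for all log-concave densities. We prove no upper bound for that larger class.

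Our estimate is the sample variance of a polynomial fitted by the score matching method of Hyv\"arinen (2005). Its analysis starts from a recent dimension-free approximation theorem for strongly log-concave measures. That theorem was announced by Bizeul and Klartag, following their 2025 paper, and proofs appear in \cite{GR} and \cite[Theorem 40]{LD}. It uses the heat flow monotonicity of Klartag and Putterman (2023). We extend it to second and third order. The third order bound, combined with the Aubin--Nitsche duality argument from finite element theory, produces the exponent $3/2$.

For the lower bound we follow the scheme of Eldan (2011): a random density is built whose samples look as if they came from its average. Our density is a spherical spin glass perturbation of the normal law. Its amplitude varies with the radius as quickly as convexity permits, and this shifts the varentropy by more than the entropy.

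Section 2 defines the estimates and states the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Auxiliary proofs are given in the Appendix.

\section{Main Results}

For $\kappa\ge1$, let $\cF_\kappa$ be the class of densities of the invertible affine images of vectors with a density $e^{-h}$ satisfying
\begin{equation}\label{A}
I\le\nabla^2h\le\kappa I .
\end{equation}
This means that $h-|x|^2/2$ and $\kappa|x|^2/2-h$ are convex. Let $\gamma_d$ be the standard normal density. We consider $d\ge2$ and
\begin{equation}\label{range}
d^{C_0}\le N\le e^{c_0d},\qquad m=\frac{\log N}{\log(d/\log N)},
\end{equation}
where $C_0$ is sufficiently large and $c_0>0$ is sufficiently small, depending only on $\kappa$. Then $m$, $d$ and $d/m$ are all large.

Let $\cP_k$ be the space of polynomials on $\R^d$ of degree at most $k$, and take $k=\lfloor m/20\rfloor$. Write $\E_N$ for the sample mean and $\Sigma_N$ for the sample covariance matrix, with divisor $N$. We define
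\begin{align}
\hat p&\in\operatorname*{argmin}_{p\in\cP_k}\ \E_N\big[\langle\Sigma_N\nabla p,\nabla p\rangle-2\tr(\Sigma_N\nabla^2p)\big],\label{phat}\\
\hat V&=\min\big\{d,\ \E_N\hat p^{\,2}-(\E_N\hat p)^2\big\}.\label{Vhat}
\end{align}
The minimizer is almost surely unique up to a constant. It solves a linear system with fewer than $N$ unknowns. The estimate $\hat V$ is affine invariant and does not use $\kappa$.

For the entropy, let $\E_{N,t}$ denote expectation under the empirical law of the points $\Sigma_N^{-1/2}(X_i-\E_NX)$, convolved with $\mathcal N(0,tI)$. Put
\begin{align}
\hat J(t)&=\sup_{F\in\cP_k^d}\E_{N,t}\big[2\dv F-|F|^2\big],\nonumber\\
\hat H&=\frac12\log\det(2\pi e\Sigma_N)-\frac12\int_0^\infty\Big(\hat J(t)-\frac d{1+t}\Big)dt.\label{Hhat}
\end{align}

\begin{theorem}\label{upper}
Let $\kappa\ge1$ and assume \eqref{range}. There is $C=C(\kappa)$ such that, for every $f\in\cF_\kappa$, with probability at least $1-N^{-1/4}$,
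\[
|\hat V-V|\le\frac{Cd}{m^{3/2}},\qquad|\hat H-H|\le\frac{Cd}{m^2}.
\]
Moreover, $\E(\hat V-V)^2\le Cd^2/m^3$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\kappa>1$ and assume \eqref{range}. There are $c=c(\kappa)>0$ and a random density $\tilde f\in\cF_\kappa$ such that, almost surely,
\[
V(\tilde f)\ge V(\gamma_d)+\frac{2cd}{m^{3/2}},\qquad H(\tilde f)\le H(\gamma_d)-\frac{2cd}{m^2},
\]
while $\E\tilde f^{\otimes N}$ is within total variation distance $1/3$ of $\gamma_d^{\otimes N}$. Consequently, for arbitrary estimates $\tilde V$ and $\tilde H$,
\[
\sup_{f\in\cF_\kappa}\mathsf P\Big(|\tilde V-V|\ge\frac{cd}{m^{3/2}}\Big)\ge\frac13,\qquad
\sup_{f\in\cF_\kappa}\mathsf P\Big(|\tilde H-H|\ge\frac{cd}{m^{2}}\Big)\ge\frac13 .
\]
\end{theorem}

Let $N_V(\Delta)$ be the smallest sample size at which $V$ can be estimated within $\Delta$, with probability at least $3/4$, for all $f\in\cF_\kappa$. Define $N_H(\Delta)$ in the same way.

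\begin{corollary}\label{cor1}
Let $\kappa>1$. For $d\ge d_0(\kappa)$ and $1\le\Delta\le c(\kappa)d$,
\[
\log N_V(\Delta)\asymp(d/\Delta)^{2/3}\log d,\qquad\log N_H(\Delta)\asymp(d/\Delta)^{1/2}\log d,
\]
with constants depending only on $\kappa$.
\end{corollary}

\begin{corollary}\label{cor2}
Let $\kappa>1$ and assume \eqref{range}. Consider testing normality against the densities in $\cF_\kappa$ with $|V-d/2|\ge\Delta$. If $\Delta>2Cdm^{-3/2}$, the test which rejects when $|\hat V-d/2|>\Delta/2$ has both error probabilities at most $N^{-1/4}$. If $\Delta\le2cdm^{-3/2}$, the two maximal error probabilities of every test sum to at least $2/3$.
\end{corollary}

For comparison, let $\rho_i$ be the distance from $X_i$ to its nearest neighbor. The estimate $V_N$ of Leonenko, Sun and Taufer (2024) is the sample variance of the numbers $d\log\rho_i$, minus $\pi^2/6$.

\begin{proposition}\label{NN}
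If $f=\gamma_d$, $N\to\infty$ and $\log N=o(d)$, then $\limsup\E V_N/V\le1/2$.
\end{proposition}

The corollaries and Proposition \ref{NN} are proved in Appendix A.3 and A.4.

\section{Proof of Theorem 1}

In this section $C$ denotes constants depending only on $\kappa$. Until Section 3.4 we assume that $\mu=e^{-h}dx$ satisfies \eqref{A}, and that $k\ge8$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. Matrices and tensors carry the Hilbert--Schmidt norm.

Let $L=-\Delta+\nabla h\cdot\nabla$, a nonnegative self-adjoint operator in $L^2(\mu)$. We use two standard facts; see Bakry, Gentil and Ledoux (2014). First, a density whose negative logarithm has Hessian at least $\alpha I$ satisfies the Poincar\'e and logarithmic Sobolev inequalities with constant $1/\alpha$. In particular, $\|\nabla\varphi\|\le\|L\varphi\|\le\|\nabla L\varphi\|$. Second, Bochner's identity holds:
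\begin{equation}\label{bochner}
\|L\varphi\|^2=\|\nabla^2\varphi\|^2+\int\langle\nabla^2h\,\nabla\varphi,\nabla\varphi\rangle\,d\mu .
\end{equation}

Let $X\sim\mu$, let $Z$ be an independent standard normal vector, and let $\mu_t=e^{-h_t}dy$ be the law of $X+\sqrt tZ$. Objects associated with $\mu_t$ carry the index $t$. Let $\E_y$ and $\Cov_y$ refer to the conditional law of $X$ given $X+\sqrt tZ=y$, and put $Q_tg(y)=\E_yg$. This conditional law has Poincar\'e constant at most $t$.

We have $\nabla^2h_t=I/t-\Cov_y(X)/t^2$. The Brascamp--Lieb and Cram\'er--Rao inequalities place $\Cov_y(X)$ between $(\kappa+1/t)^{-1}I$ and $(1+1/t)^{-1}I$. Hence
\begin{equation}\label{hess}
\frac1{1+t}I\le\nabla^2h_t\le\frac\kappa{1+\kappa t}I ,
\end{equation}
so that $\mu_t$ satisfies \eqref{A} after a dilation by $(1+t)^{-1/2}$.

Since $e^{-h_t}$ solves the heat equation, integration by parts gives the following rule. If $\partial_tw=\frac12\Delta w-\nabla h_t\cdot\nabla w+s$, then
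\begin{equation}\label{rule}
\frac d{dt}\|w\|_t^2=-\|\nabla w\|_t^2+2\langle w,s\rangle_t .
\end{equation}
We apply it for $t>0$ to functions with bounded derivatives. The function $w=Q_tg$ solves the equation with $s=0$. The resulting identity extends, in integrated form, from bounded $g$ to $L^2(\mu)$, because $|\nabla Q_tg|^2\le Q_t(g^2)/t$.

\subsection{Polynomial approximation}

Lemma \ref{decay} and the first bound of Lemma \ref{jackson} are the known results from \cite{GR,LD} mentioned in the Introduction. We include their proofs for completeness.

\begin{lemma}\label{decay}
If $g\in L^2(\mu)$ is orthogonal to $\cP_k$, then $\|Q_tg\|_t^2\le(1+t)^{-k}\|g\|^2$ for all $t>0$.
\end{lemma}
\begin{proof}
See Appendix A.1.
\end{proof}

\begin{lemma}\label{jackson}
The distance in $L^2(\mu)$ from $\varphi$ to $\cP_k$ is bounded by each of
\[
Ck^{-1/2}\|\nabla\varphi\|,\qquad Ck^{-1}\|L\varphi\|,\qquad Ck^{-3/2}\|\nabla L\varphi\|,
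\]
whenever the respective norm is finite.
\end{lemma}
\begin{proof}
Take $g\perp\cP_k$ with $\|g\|=1$, and put $g_t=Q_tg$. It is enough to bound $\langle g,\varphi\rangle_\mu$. By polarization of \eqref{rule},
\begin{equation}\label{polar}
\langle g,\varphi\rangle_\mu=\int_0^\infty\langle\nabla g_t,\nabla Q_t\varphi\rangle_t\,dt .
\end{equation}
Integration by parts in $t$ and Lemma \ref{decay} give $\int_0^\infty(1+t)^{k/2}\|\nabla g_t\|_t^2\,dt\le2$. The Cauchy--Schwarz inequality then yields
\begin{equation}\label{times}
\int_0^\infty\|\nabla g_t\|_t\,dt\le Ck^{-1/2},\qquad\int_0^\infty t\|\nabla g_t\|_t\,dt\le Ck^{-3/2}.
\end{equation}
We have $\nabla Q_t\varphi=\Cov_y(\varphi,X)/t$, so the conditional Poincar\'e inequality gives
\begin{equation}\label{contract}
\|\nabla Q_t\varphi\|_t\le\|\nabla\varphi\| .
\end{equation}
The first bound follows from \eqref{polar}--\eqref{contract}.

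For the other two bounds, differentiate the convolutions defining $Q_t\varphi$ through the factors $\varphi$ and $e^{-h}$:
\[
\nabla Q_t\varphi=Q_t\nabla\varphi-\Cov_y(\varphi,\nabla h).
\]
As $\nabla h$ is $\kappa$-Lipschitz, the conditional Poincar\'e inequality gives
\[
|\Cov_y(\varphi,\nabla h)|\le\kappa t\,(\E_y|\nabla\varphi|^2)^{1/2}.
\]
By \eqref{times}, this term contributes at most $Ck^{-3/2}\|\nabla\varphi\|$ to \eqref{polar}, which is admissible in both bounds. For the remaining term, we integrate by parts in $X$ with $Z$ fixed:
\[
\langle\nabla g_t,Q_t\nabla\varphi\rangle_t=\E\big\langle\nabla g_t(X+\sqrt tZ),\nabla\varphi(X)\big\rangle=\langle g_t,Q_tL\varphi\rangle_t .
\]
This is at most $(1+t)^{-k/2}\|L\varphi\|$ in absolute value. Integration in $t$ proves the second bound.

Finally, $g_t$ is orthogonal to $\cP_k$ in $L^2(\mu_t)$, because $x\mapsto\E\,p(x+\sqrt tZ)$ belongs to $\cP_k$ whenever $p$ does. The first bound, applied to $\mu_t$, and \eqref{contract} give
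\[
|\langle g_t,Q_tL\varphi\rangle_t|\le C(1+t)^{-k/2}\Big(\frac{1+t}k\Big)^{1/2}\|\nabla L\varphi\| .
\]
Integration in $t$ proves the third bound.
\end{proof}

\begin{lemma}\label{bern}
For every $j\ge0$ and $p\in\cP_j$ we have $\|\nabla p\|^2\le\kappa j\|p\|^2$. Consequently,
\begin{equation}\label{H1}
\inf_{p\in\cP_k}\|\nabla(\varphi-p)\|\le C\min\big\{k^{-1/2}\|L\varphi\|,\ k^{-1}\|\nabla L\varphi\|\big\}.
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. The hypothesis for the partial derivatives of $p$, together with \eqref{bochner}, gives $\|Lp\|^2\le\kappa j\|\nabla p\|^2$. Since $\|\nabla p\|^2\le\|p\|\,\|Lp\|$, the first claim follows.

Let $p_i$ be the projection of $\varphi$ on $\cP_{2^ik}$. Then
\[
\|\nabla(p_{i+1}-p_i)\|\le(\kappa2^{i+1}k)^{1/2}\dist(\varphi,\cP_{2^ik}).
\]
Sum over $i\ge0$, using the second or the third bound of Lemma \ref{jackson}. As $p_i\to\varphi$ in $L^2(\mu)$ and the gradient is a closed operator, we obtain \eqref{H1}.
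\end{proof}

\subsection{Bias of the varentropy estimate}

Let $p_*\in\cP_k$ minimize $\E[|\nabla p|^2-2\Delta p]$. Since $\E\Delta p=\E\langle\nabla h,\nabla p\rangle$, it also minimizes $\|\nabla(h-p)\|$. Hence the residual $r=h-p_*$ satisfies
\begin{equation}\label{orth}
\E\langle\nabla r,\nabla p\rangle=0\qquad\text{for all }p\in\cP_k .
\end{equation}
We have $\|\nabla h\|^2=\E\Delta h\le\kappa d$, and \eqref{bochner} gives $\|Lh\|^2\le2\kappa^2d$. By \eqref{H1}, $\|\nabla r\|\le C(d/k)^{1/2}$.

Given $w\in L^2(\mu)$, solve $L\varphi=w-\E w$. By \eqref{orth}, $\Cov(r,w)=\E\langle\nabla r,\nabla(\varphi-p)\rangle$ for every $p\in\cP_k$. Another use of \eqref{H1} gives
\[
|\Cov(r,w)|\le C(d/k)^{1/2}\min\big\{k^{-1/2}(\Var\,w)^{1/2},\ k^{-1}\|\nabla w\|\big\}.
\]
The choice $w=r$ gives $\Var\,r\le Cd/k^2$. The choice $w=h$ gives $|\Cov(r,h)|\le Cd/k^{3/2}$. Therefore
\begin{equation}\label{biasV}
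|\Var\,p_*-V|=|\Var\,r-2\Cov(r,h)|\le Cd\,k^{-3/2}.
\end{equation}

\subsection{Bias of the entropy estimate}

Let $J(t)=\|\nabla h_t\|_t^2$ be the Fisher information of $\mu_t$. De Bruijn's identity gives
\begin{equation}\label{debruijn}
H=\frac d2\log(2\pi e)-\frac12\int_0^\infty\Big(J(t)-\frac d{1+t}\Big)dt .
\end{equation}
The population version of $\hat J$ is
\[
J_k(t)=\sup_{F\in\cP_k^d}\int\big(2\dv F-|F|^2\big)d\mu_t=J(t)-\sum_{i=1}^d\dist_t(\partial_ih_t,\cP_k)^2 .
\]
Put $B=\nabla^2h_t-I/(1+t)$, which is nonnegative definite by \eqref{hess}. Apply the second bound of Lemma \ref{jackson} to $\mu_t$ and the functions $\partial_ih_t-y_i/(1+t)$. With \eqref{bochner} and \eqref{hess}, this gives
\[
0\le J(t)-J_k(t)\le Ck^{-2}\big[(1+t)^2\|\nabla B\|_t^2+(1+t)\|B\|_t^2\big].
\]
Differentiating the equation $\partial_th_t=\frac12\Delta h_t-\frac12|\nabla h_t|^2$ twice, we find
\[
\partial_tB=\tfrac12\Delta B-\nabla h_t\cdot\nabla B-B^2-\frac2{1+t}B .
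\]
Since $\tr B^3\ge0$, the rule \eqref{rule} implies
\[
\frac d{dt}\big[(1+t)^2\|B\|_t^2\big]\le-(1+t)^2\|\nabla B\|_t^2-2(1+t)\|B\|_t^2 .
\]
Also $\|B\|_t^2\le\kappa^2d$ for all $t>0$. Integrating, we obtain
\begin{equation}\label{biasH}
0\le\int_0^\infty\big(J(t)-J_k(t)\big)dt\le Cd\,k^{-2}.
\end{equation}
The integral in \eqref{biasH} is unchanged when $\mu$ is dilated.

\subsection{The sampling error}

Now let $f\in\cF_\kappa$, $k=\lfloor m/20\rfloor$ and $\eta=N^{-1/4}$. Consider the event
\begin{equation}\label{gram}
|\E_N(pq)-\E(pq)|\le\eta\|p\|\,\|q\|\qquad\text{for all }p,q\in\cP_k .
\end{equation}
For a log-concave law and $p\in\cP_k$, one has $\E p^4\le C_1^k(\E p^2)^2$ with an absolute constant $C_1$ (Carbery and Wright, 2001). Let $D=\dim\cP_k\le(2ed/k)^k$. The empirical Gram matrix of an orthonormal basis of $\cP_k$ has mean squared distance at most $D^2C_1^k/N$ from the identity.

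Put $\lambda=\log(d/\log N)$, so that $m\lambda=\log N$ and $d/m=\lambda e^\lambda$. As $\lambda$ is large,
\[
\log(D^2C_1^k)\le2k\log(C_2d/k)\le\frac m{10}\cdot2\lambda=\frac15\log N,
\]
where $C_2$ is absolute. By Markov's inequality, \eqref{gram} fails with probability at most $N^{-1/4}$.

Fix a sample satisfying \eqref{gram}; the rest of the argument is deterministic. The estimation errors and the event \eqref{gram} are affine invariant, so we may first assume \eqref{A}. Then $\kappa^{-1}I\le\Cov(X)\le I$, and \eqref{gram} gives $(2\kappa)^{-1}I\le\Sigma_N\le2I$. Apply the map $x\mapsto\Sigma_N^{-1/2}(x-\E_NX)$ to both the sample and the law. Afterwards $\Sigma_N=I$ and
\[
(2\kappa)^{-1}I\le\nabla^2h\le2\kappa I .
\]
Up to a bounded dilation, this is \eqref{A} with $4\kappa^2$ in place of $\kappa$. Thus the first claim of Lemma \ref{bern} and the bounds \eqref{biasV} and \eqref{biasH} hold with new constants.

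\emph{Varentropy.} Put $w=\hat p-p_*$. The normal equations for $\hat p$ and $p_*$ give
\[
\E_N|\nabla w|^2=(\E_N-\E)\big[\Delta w-\langle\nabla p_*,\nabla w\rangle\big]\le\eta\big(\|\Delta w\|+\|\nabla p_*\|\,\|\nabla w\|\big).
\]
Here $\|\nabla p_*\|\le\|\nabla h\|\le C\sqrt d$. By Lemma \ref{bern}, $\|\Delta w\|\le\sqrt d\,\|\nabla^2w\|\le C\sqrt{dk}\,\|\nabla w\|$. The left side above is at least $(1-\eta)\|\nabla w\|^2$. Hence $\|\nabla w\|\le C\eta d$, and the Poincar\'e inequality gives $\Var\,w\le C\eta^2d^2$ and $\Var\,p_*\le Cd$.

By \eqref{gram}, the sample variance of $\hat p$ is within a factor $1\pm2\eta$ of its variance under $\mu$. It therefore differs from $\Var\,p_*$ by at most $C\eta d^2$. Since $V\le d$, truncation at $d$ does not increase the error. We conclude from \eqref{biasV} that
\[
|\hat V-V|\le Cd\,k^{-3/2}+C\eta d^2 .
\]

\emph{Entropy.} Apply \eqref{gram} to $p(\cdot+\sqrt tZ)$ and $q(\cdot+\sqrt tZ)$ and average over $Z$. This shows that \eqref{gram} also holds for $\E_{N,t}$ and $\mu_t$. For $F\in\cP_k^d$, Lemma \ref{bern} then gives
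\[
\Big|\E_{N,t}\dv F-\int\dv F\,d\mu_t\Big|\le C\eta\sqrt{dk}\,\|F\|_t,\qquad\big|\E_{N,t}|F|^2-\|F\|_t^2\big|\le\eta\|F\|_t^2 .
\]
Now $\hat J(t)^{1/2}$ is the supremum of $\E_{N,t}\dv F/(\E_{N,t}|F|^2)^{1/2}$, and similarly for $J_k(t)^{1/2}$. As $J_k(t)\le J(t)\le Cd$, it follows that $|\hat J(t)-J_k(t)|\le C\eta d^2$ for every $t$.

For large $t$ we use a different bound. Linear fields give $\hat J(t)\ge d/(1+t)$. The Fisher information of any law convolved with $\mathcal N(0,tI)$ is at most $d/t$, so $\hat J(t)\le d/t$. By \eqref{hess} and a dilation, $d/(2\kappa+t)\le J(t)\le d/t$. Thus $|\hat J(t)-J(t)|\le Cd/t^2$. Splitting the integrals \eqref{Hhat} and \eqref{debruijn} at $t=d^3$ and using \eqref{biasH}, we obtain
\[
|\hat H-H|\le Cd\,k^{-2}+C\eta d^5+Cd^{-2}.
\]

Since $k\asymp m\le d$ and $\eta\le d^{-6}$, both bounds of Theorem \ref{upper} follow. The failure of \eqref{gram} contributes at most $d^2N^{-1/4}\le d^2/m^3$ to $\E(\hat V-V)^2$. \qed

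\section{Proof of Theorem 2}

In this section $C$ denotes absolute constants. The number $\theta\in(0,1/6]$ will be chosen small in terms of $\kappa$. The constants in \eqref{range} are then chosen in terms of $\theta$.

\subsection{The random density}

Let $k$ now be the smallest even integer not less than $20m$, and put $\ell=(d/k)^{1/2}$, which is large. Fix a smooth function $\chi:\R\to[0,2]$, supported in $[-1/2,1/2]$, with $\chi(0)=1$ and $\chi'(0)=-1$. Define
\[
a(x)=\frac{\theta\sqrt d}k\,\chi\Big(\frac{|x|-\sqrt d}\ell\Big),\qquad q(x)=\frac{a(x)^2}2,\qquad\Phi(x)=a(x)\Big(\frac x{|x|}\Big)^{\otimes k},
\]
with $\Phi(0)=0$. Let $G$ be a standard normal element of $(\R^d)^{\otimes k}$, and put
\[
\varphi_G(x)=\langle G,\Phi(x)\rangle-q(x),\qquad M_0(G)=\int e^{\varphi_G}\gamma_d\,dx,\qquad f_G=\frac{e^{\varphi_G}\gamma_d}{M_0(G)} .
\]
We repeatedly use the Gaussian shift formula
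\begin{equation}\label{shift}
\E\big[e^{\langle G,S\rangle-|S|^2/2}\,\Psi(G)\big]=\E\,\Psi(G+S).
\end{equation}
For $S=\Phi(x)$, the exponential factor is $e^{\varphi_G(x)}$.

The kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ satisfies $0\le K\le\theta^2d\,\omega^k$, where $\omega$ is the cosine of the angle between $x$ and $y$. If $y$ is standard normal and $x\ne0$ is fixed, then $\omega$ is independent of $|y|$, and $\E\omega^{2j}\le(2j-1)!!\,d^{-j}$. From $e^s-1\le se^s$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{delta}
\delta:=\E e^{4\theta^2d\omega^k}-1\le\frac d9\big(\E\omega^{2k}\big)^{1/2}\big(\E e^{2d\omega^2/9}\big)^{1/2}\le d\Big(\frac{2k}d\Big)^{k/2}\le N^{-4}.
\end{equation}
In the last step we used $d\le N$ and $\log(d/2k)\ge\lambda/2$, where $\lambda=\log(d/\log N)=m^{-1}\log N$.

\subsection{The sample is almost normal}

Let $\mathcal L(x_1,\dots,x_N)$ be the ratio of $\E f_G^{\otimes N}$ to $\gamma_d^{\otimes N}$, and put $S=\sum_i\Phi(x_i)$. By \eqref{shift}, the inequality $K\ge0$ and Jensen's inequality,
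\[
\mathcal L=e^{\sum_{i<j}K(x_i,x_j)}\,\E\big[M_0(G+S)^{-N}\big]\ge\Big(\int e^{\sum_iK(y,x_i)}\gamma_d(y)\,dy\Big)^{-N}.
\]
For independent standard normal $x_i$, the last integral has mean at most $(1+\delta)^N$. A second use of Jensen's inequality bounds the Kullback--Leibler divergence:
\begin{equation}\label{KL}
\mathrm{KL}\big(\gamma_d^{\otimes N}\,\big\|\,\E f_G^{\otimes N}\big)=-\int\log\mathcal L\;\gamma_d^{\otimes N}\le N^2\delta\le N^{-2}.
\end{equation}

\subsection{Entropy and varentropy of $f_G$}

Put $w(x)=|x|^2/2-\varphi_G(x)$ and $M_j=\int w^je^{\varphi_G}\gamma_d\,dx$. Then
\[
V(f_G)=\frac{M_2}{M_0}-\Big(\frac{M_1}{M_0}\Big)^2,\qquad H(f_G)=\frac{M_1}{M_0}+\log M_0+\frac d2\log2\pi .
\]
Let $Z\sim\gamma_d$ and $\xi\sim\mathcal N(0,1)$ be independent. By \eqref{shift},
\[
\E M_j=\E\big(|Z|^2/2-q(Z)-a(Z)\xi\big)^j .
\]

To control the fluctuations, consider $M(z)=\int e^{\varphi_G+zw}\gamma_d\,dx$ for complex $z$ with $|z|\le1/(2d)$. The mean of $e^{\varphi_G(x)+zw(x)}$ is
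\[
b(x)=\exp\{z|x|^2/2-z(1-z)q(x)\}.
\]
The function $|b|$ is radial, and $\int|b|\gamma_d\,dx\le C$. Therefore
\[
\E|M(z)-\E M(z)|^2=\iint b(x)\overline{b(y)}\big(e^{|1-z|^2K(x,y)}-1\big)\gamma_d(x)\gamma_d(y)\,dx\,dy\le C\delta .
\]
Since $M_j=M^{(j)}(0)$, Cauchy's formula gives $\Var\,M_j\le Cd^{2j}\delta$ for $j=0,1,2$. With probability at least $0.99$ we thus have $M_0\ge1/2$ and
\begin{align*}
V(f_G)&=\Var\big(|Z|^2/2-q(Z)\big)+\E a(Z)^2+O(d^2N^{-2}),\\
H(f_G)&=H(\gamma_d)-\E q(Z)+O(d^2N^{-2}).
\end{align*}

Gaussian integration by parts gives $\Cov(|Z|^2,q(Z))=\E\langle Z,\nabla q(Z)\rangle$. Hence the first variance above is at least $d/2-\E\langle Z,\nabla q(Z)\rangle$. Moreover,
\[
\langle x,\nabla q(x)\rangle=\frac{\theta^2\sqrt d\,|x|}{k^{3/2}}\,(\chi\chi')\Big(\frac{|x|-\sqrt d}\ell\Big),\qquad\E(|Z|-\sqrt d)^2\le1 .
\]
It follows that
\[
\E\langle Z,\nabla q(Z)\rangle=-\frac{\theta^2d}{k^{3/2}}\big(1+O(1/\ell)\big),\qquad\E q(Z)=\frac{\theta^2d}{2k^2}\big(1+O(1/\ell)\big).
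\]
So, with probability at least $0.99$,
\begin{equation}\label{gap}
M_0\ge\frac12,\qquad V(f_G)\ge\frac d2+\frac{\theta^2d}{2k^{3/2}},\qquad H(f_G)\le H(\gamma_d)-\frac{\theta^2d}{4k^2}.
\end{equation}

\subsection{Restoring the Hessian bounds}

The density $f_G$ need not belong to $\cF_\kappa$. We correct it on a set of exponentially small probability. For $\tau>0$, let $\cG=\cG(G)$ be the closed set of those $x$ for which
\begin{equation}\label{good}
|\varphi_G(y)-\varphi_G(x)-\langle\nabla\varphi_G(x),y-x\rangle|\le\frac\tau2|y-x|^2\qquad\text{for all }y\in\R^d .
\end{equation}

\begin{lemma}\label{taylor}
There is an absolute constant $C_3$ such that, for $\tau=C_3\theta$ and every $x$,
\[
\E\big[e^{\varphi_G(x)}\mathbf 1\{x\notin\cG\}\big]\le e^{-d},\qquad\E\big[e^{\varphi_G(x)}|\nabla\varphi_G(x)|^4\big]\le Cd^2 .
\]
\end{lemma}
\begin{proof}
See Appendix A.2.
\end{proof}

Choose $\theta$ so that $\tau\le1/2$ and $(1+\tau)/(1-\tau)\le\kappa$. Note that $\varphi_G$ vanishes near the origin. By Lemma \ref{taylor} and the Cauchy--Schwarz and Markov inequalities, there is an event $\Omega_0$ of probability at least $0.9$ on which \eqref{gap} holds, $0\in\cG$, and
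\begin{equation}\label{bad}
\int_{\cG^c}\big(1+|x|^4+|\nabla\varphi_G|^2\big)f_G\,dx\le e^{-d/3}.
\end{equation}

On $\Omega_0$ we extend $\varphi_G$ from $\cG$ by the convex envelope method of Azagra, Le Gruyer and Mudarra (2018). Put
\[
\psi(y)=\inf_{x\in\cG}\Big\{\varphi_G(x)+\langle\nabla\varphi_G(x),y-x\rangle+\frac\tau2|y-x|^2\Big\}\ge\varphi_G(y).
\]
Let $\Psi$ be the convex envelope of $\psi+\tau|\cdot|^2/2$, and set $\tilde\varphi=\Psi-\tau|\cdot|^2/2$.

The second differences of $\psi+\tau|\cdot|^2/2$ with step $v$ are at most $2\tau|v|^2$. The envelope inherits this bound, as one sees by translating each convex combination by $\pm v$. Hence $-\tau I\le\nabla^2\tilde\varphi\le\tau I$.

For $x\in\cG$, the lower paraboloid in \eqref{good} becomes affine after adding $\tau|y|^2/2$. Thus $\tilde\varphi$ lies between the two paraboloids in \eqref{good}. In particular, $\tilde\varphi=\varphi_G$ and $\nabla\tilde\varphi=\nabla\varphi_G$ on $\cG$. Taking $x=0$, we also get $|\varphi_G(y)|,|\tilde\varphi(y)|\le\tau|y|^2/2$ and $|\nabla\tilde\varphi(y)|\le\tau|y|$.

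Let $\tilde f=e^{\tilde\varphi}\gamma_d/\tilde M_0$ be the corresponding probability density. It belongs to $\cF_\kappa$. Its logarithmic Sobolev inequality and \eqref{bad} give
\[
\mathrm{KL}(f_G\|\tilde f)\le\int|\nabla\varphi_G-\nabla\tilde\varphi|^2f_G\,dx\le Ce^{-d/3}.
\]
By Pinsker's inequality,
\begin{equation}\label{TV}
\int|f_G-\tilde f|\,dx\le Ce^{-d/6}.
\end{equation}

We next compare the two functionals. On $\cG$ the ratio $\tilde f/f_G$ equals $M_0/\tilde M_0$, so this number is $1+O(e^{-d/6})$. The functions $w$ and $\tilde w=|x|^2/2-\tilde\varphi$ agree on $\cG$, and both are bounded in absolute value by $|x|^2$.

The moment $\E|X|^8$ is at most $Cd^4$ under both densities. For $f_G$ this holds because $M_0\ge1/2$ and $\varphi_G=0$ for $|x|\ge2\sqrt d$. For $\tilde f$ it follows by integration by parts from $\langle x,\nabla\tilde w\rangle\ge|x|^2/2$. Hence \eqref{bad}, \eqref{TV} and the Cauchy--Schwarz inequality yield
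\[
|V(\tilde f)-V(f_G)|+|H(\tilde f)-H(f_G)|\le Cd^2e^{-d/12}.
\]
Since $d$ is large and $k\asymp m$, \eqref{gap} gives the two separations stated in Theorem \ref{lower}.

Finally, draw $G$ conditionally on $\Omega_0$. By \eqref{KL} and \eqref{TV}, the total variation distance between $\E[\tilde f^{\otimes N}\mid\Omega_0]$ and $\gamma_d^{\otimes N}$ is at most
\[
0.1+N^{-1}+CNe^{-d/6}\le1/3 .
\]
The two error probabilities of any test between these laws therefore sum to at least $2/3$. Comparing $\tilde V$ with $V(\gamma_d)+cdm^{-3/2}$, or $\tilde H$ with $H(\gamma_d)-cdm^{-2}$, gives such a test. This proves the last assertion of Theorem \ref{lower}. \qed

\section*{Appendix: Proofs of auxiliary results}

\subsection*{A.1 Proof of Lemma \ref{decay}}

First let $g\ne0$ be any bounded function, and put $g_t=Q_tg$ and $F(t)=\|g_t\|_t^2$. For $t>0$ all derivatives of $g_t$ are bounded, since the central moments of the conditional law are bounded uniformly in $y$. Apply \eqref{rule} to $g_t$, and then to $\nabla g_t$ with $s=-\nabla^2h_t\nabla g_t$. Using \eqref{bochner} and \eqref{hess}, we get $F'=-\|\nabla g_t\|_t^2$ and
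\[
F''=\|L_tg_t\|_t^2+\int\langle\nabla^2h_t\nabla g_t,\nabla g_t\rangle\,d\mu_t\ge\frac{(F')^2}F-\frac{F'}{1+t}.
\]
Thus $\log F$ is a convex function of $\log(1+t)$. This property extends by approximation to all nonzero $g\in L^2(\mu)$, and $F(0+)=\|g\|^2$.

Now let $g\perp\cP_k$. For complex $\varepsilon$ and $z\in\R^d$, put
\[
A_g(\varepsilon,z)=\int g(x)\,e^{\varepsilon\langle x,z\rangle-\varepsilon^2|x|^2/2}\,d\mu(x).
\]
With $\varepsilon=t^{-1/2}$, we have $F(t)=\int A_g^2A_1^{-1}\gamma_d\,dz$. In this paragraph constants may depend on $g$ and $\mu$. By Jensen's inequality, $A_1\ge e^{-C(1+|z|)}$ for $0<\varepsilon\le1$. For $|\varepsilon|\le1/4$, the Cauchy--Schwarz inequality and \eqref{A} give $|A_g|\le Ce^{|z|^2/8}$.

The coefficient of $\varepsilon^j$ in the exponential is a polynomial in $x$ of degree at most $j$. So $A_g$ vanishes at $\varepsilon=0$ to order greater than $k$, and the Schwarz lemma gives $|A_g|\le C(4|\varepsilon|)^ke^{|z|^2/8}$. Hence $F(t)=O(t^{-k})$ as $t\to\infty$. By convexity, the slope of $\log F$ with respect to $\log(1+t)$ is at most $-k$ everywhere. \qed

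\subsection*{A.2 Proof of Lemma \ref{taylor}}

We first show that, as multilinear maps into $(\R^d)^{\otimes k}$, the derivatives of $\Phi$ have operator norms
\begin{equation}\label{DPhi}
\|D^j\Phi(x)\|_{\mathrm{op}}\le C\theta d^{-1/2}\ell^{\,2-j},\qquad j=0,1,2,3 .
\end{equation}
By polarization, it is enough to differentiate along a line at unit speed. On the support of $a$ we have $|x|\ge\sqrt d/2$. There the direction $\sigma=x/|x|$ turns in a fixed plane through an angle $\vartheta$ whose $j$th derivative is $O(d^{-j/2})$ for $j\ge1$.

Since $\langle\sigma(\vartheta)^{\otimes k},\sigma(\vartheta')^{\otimes k}\rangle=\cos^k(\vartheta-\vartheta')$, the number $|\partial_\vartheta^j\sigma^{\otimes k}|^2$ is the $2j$th moment of a sum of $k$ independent random signs. It is at most $Ck^j$. So the $j$th derivative of $\sigma^{\otimes k}$ along the line is $O(\ell^{-j})$. The same holds for $\chi((|x|-\sqrt d)/\ell)$. As $\sqrt d/k=\ell^2/\sqrt d$, this proves \eqref{DPhi}.

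Fix $x$. For $y=x+\ell sv$ with $s>0$ and $|v|=1$, put
\[
T(s,v)=\frac{\Phi(y)-\Phi(x)-D\Phi(x)(y-x)}{|y-x|^2}=\int_0^1(1-u)\,D^2\Phi(x+u\ell sv)(v,v)\,du .
\]
Write $\beta=\theta/\sqrt d$. By \eqref{DPhi}, $|T|\le C\beta\min(1,1/s)$. Also $T$ is $C\beta$-Lipschitz in $s$ and $C\beta(1+s)$-Lipschitz in $v$. Treating $s\le1/\varepsilon$ and $s>1/\varepsilon$ separately, we can cover the range of $T$ by $(C/\varepsilon)^{2d+2}$ balls of radius $\varepsilon\beta$, for $0<\varepsilon<1$.

Let $W(G)=\sup_{s,v}|\langle G,T(s,v)\rangle|$. Dudley's entropy bound gives $\E W\le C\beta\sqrt d=C\theta$. The function $W$ is $C\beta$-Lipschitz, so Gaussian concentration gives $W(G)\le C\theta$ with probability at least $1-e^{-d}$. Since $|\Phi(x)|\le2\theta\sqrt d$, the same holds for $W(G+\Phi(x))$, with a larger constant. By \eqref{DPhi}, the Hessian of $q=|\Phi|^2/2$ has operator norm at most $C\theta^2/k$. The first claim now follows from \eqref{shift}.

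Under the shift by $\Phi(x)$, the gradient $\nabla\varphi_G(x)$ becomes $D\Phi(x)^{\mathsf T}G$. This is a centered normal vector in $\R^d$ with covariance at most $CI$, which gives the second claim. \qed

\subsection*{A.3 Proofs of Corollaries \ref{cor1} and \ref{cor2}}

For $1\le\log N\le d^{3/4}$ we have $\log N/\log d\le m\le4\log N/\log d$. Take $\log N$ of the order $A(d/\Delta)^{2/3}\log d$, with a constant $A$. If $A$ is large, Theorem \ref{upper} gives error at most $\Delta$. If $A$ is small, Theorem \ref{lower} excludes this accuracy at $N$, and hence at all smaller sample sizes. In both cases \eqref{range} holds when $d$ is large and $\Delta/d$ is small. For the entropy, replace $2/3$ by $1/2$.

Corollary \ref{cor2} is immediate from the two theorems, since every nondegenerate normal density belongs to $\cF_\kappa$. \qed

\subsection*{A.4 Proof of Proposition \ref{NN}}

We have $\E V_N\le d^2\,\Var\log\rho_1$. Let $\Gamma(r,\cdot)$ be the increasing map which sends $\mathcal N(0,1)$ to the law of $|x-Z|$, where $|x|=r$ and $Z\sim\gamma_d$. It is $1$-Lipschitz in $r$ by the triangle inequality, and in its second argument by Gaussian isoperimetry.

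The distance $\rho_1$ is distributed as $\Gamma(|X_1|,\min_{2\le j\le N}\xi_j)$, where the $\xi_j$ are standard normal, independent of each other and of $X_1$. By the Efron--Stein inequality,
\[
\Var\,\rho_1\le\Var|X_1|+\Var\min_j\xi_j\le\tfrac12+o(1).
\]
Fix $\varepsilon\in(0,1)$ and put $r_0=(1-\varepsilon)\sqrt{2d}$. A union bound gives $\mathsf P(\rho_1<r_0)\le Ne^{-c_\varepsilon d}$. The same bound with $\varepsilon/2$ shows that eventually $\E\rho_1\ge r_0$. Also
\[
\E\log^4\rho_1\le N\,\E\log^4|X_1-X_2|\le CN\log^4d .
\]
Hence the event $\{\rho_1<r_0\}$ contributes $o(1/d)$ to $\E(\log\rho_1-\log\E\rho_1)^2$, and its complement contributes at most $\Var\,\rho_1/r_0^2$. Letting $\varepsilon\to0$ gives $\E V_N\le(1/4+o(1))d$, whereas $V=d/2$. \qed

\end{document}
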